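# Tight Bounds for Combinatorial Bandits with Approximation Oracles: Forced Arms and Irrational Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li (2021) obtain $\alpha$-regret $\tilde O(d\sqrt{KT})$ for stochastic semi-bandits with an $\alpha$-approximation oracle, where $K$ is the number of arms and $d$ bounds the size of a super-arm. We determine how far this bound can be lowered. With their oracle, which can force a given arm into its answer, the minimax $\alpha$-regret under corruption $C$ is $\Theta(C+\min\{\sqrt{dKT},\,dK/(1-\alpha)\})$. In particular, it stops growing with $T$.

If the oracle cannot force an arm, the answer depends on the arithmetic of $\alpha$. Regret of order $\sqrt T$ is unavoidable exactly when $\alpha$ is the value of a zero-one matrix game with at most $d$ columns. We construct such a game for every fraction that is bounded away from $0$ and $1$ and has denominator at most $d^{cd}$, for a constant $c>0$. For $\alpha=1-1/e$, it follows that the regret levels off at $Kd^{\Theta(d)}$ without forcing, compared with $\Theta(dK)$ with it.

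## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a player repeatedly chooses a super-arm from a family $\mathcal M$ of subsets of $K$ arms. The player observes the rewards of the chosen arms and collects their sum. When super-arms have at most $d$ arms, the optimal worst-case regret over $T$ rounds is $\Theta(\sqrt{dKT})$ (Audibert et al., 2014; Kveton et al., 2015).

Lykouris et al. (2018) proposed letting an adversary alter stochastic rewards by a total amount $C$. Building on Gupta et al. (2019), Xu and Li (2021) gave a combinatorial algorithm for CMAB whose regret depends additively on $C$. That algorithm needs exact optimization over $\mathcal M$.

When only an $\alpha$-approximation oracle is available, the usual benchmark is $\alpha$ times the optimum (Kakade et al., 2009). For this setting, without corruptions, the CBAR-APX algorithm of Xu and Li has $\alpha$-regret $O(d\sqrt{KT\log(KT)})$ and makes $O(K\log T)$ oracle calls. Chen et al. (2016) obtain $\tilde O(\sqrt{dKT})$ with $O(T)$ calls, and Kim et al. (2025) obtain this rate with $O(K\log\log T)$ calls.

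These rates resemble the lower bound for exact regret, but that lower bound does not apply when $\alpha<1$. The player can then beat the benchmark in some rounds and use the surplus to pay for exploration. We ask how much $\alpha$-regret is actually necessary.

### 1.1 Our Contributions

The oracle of Xu and Li answers two kinds of queries. A *plain* query asks for an approximately heaviest super-arm. A *forced* query asks for one among the super-arms that contain a specified arm.

Let $\mathcal R_{\rm forced}$ be the minimax expected $\alpha$-regret of algorithms that access $\mathcal M$ only through these two kinds of queries. Let $\mathcal R_{\rm plain}$ be the same quantity when only plain queries are allowed. Section 2 gives the formal definitions. Our theorems assume

$$
0<\alpha<1,\qquad d\ge \frac{16}{\alpha(1-\alpha)},\qquad K\ge \frac{8d}{\alpha},\qquad T\ge \frac Kd,\qquad 0\le C\le dT. \tag{1}
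$$

Constants in lower bounds hide a factor $\alpha^4$. All lower bounds hold with independent arms and with no limit on the number of oracle calls.

Our first result settles the model of Xu and Li, with corruptions and approximations present together.

**Theorem 1.1.** *We have*

$$
\mathcal R_{\rm forced}=\Theta\left(C+\min\left\{\sqrt{dKT},\ \frac{dK}{1-\alpha}\right\}\right).
$$

*The upper bound is attained without knowledge of $C$, using $\mathrm{poly}(K,1/(1-\alpha))$ oracle calls per round on average.*

The algorithm behind Theorem 1.1 calls the oracle more often than CBAR-APX does. At the cost of a worse dependence on $d$, the horizon can be removed from both the regret and the oracle complexity.

**Proposition 1.2.** *When $C=0$, there is an algorithm that makes at most $2K$ forced queries and has expected $\alpha$-regret $O\big(\frac{d^4K}{(1-\alpha)^2}\log\frac{dK}{1-\alpha}\big)$.*

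We next show that forced queries are essential to these bounds. For a nonempty set system $\mathcal H\subseteq 2^{[k]}$, define

$$
\mathrm{val}(\mathcal H)=\min_{u\ge0,\ \sum_i u_i=1}\ \max_{S\in\mathcal H}\ \sum_{i\in S}u_i .
$$

This is the value of the zero-sum game given by the incidence matrix of $\mathcal H$. Let $\mathcal V_d$ be the finite set of all such values with $1\le k\le d$, and put

$$
\alpha_d=\min\{v\in\mathcal V_d: v\ge\alpha\}.
$$

**Theorem 1.3.** *Let $F=\min\{\sqrt{dKT},\,K/(\alpha_d-\alpha)\}$, where $K/0=\infty$. Then*

$$
\Omega(C+F/d)\ \le\ \mathcal R_{\rm plain}\ \le\ O(C+F).
$$

*In particular, for fixed $\alpha,d,K$ and $C=0$, the minimax $\alpha$-regret grows as $\sqrt T$ if $\alpha\in\mathcal V_d$, and is bounded otherwise.*

To apply this dichotomy, one needs to know which numbers belong to $\mathcal V_d$. Our main construction shows that the size of the denominator decides this, up to a constant in the exponent.

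**Theorem 1.4.** *For every $\eta\in(0,1/2)$ there are $c>0$ and $d_0$ such that the following hold for all $d\ge d_0$ and $\alpha\in[\eta,1-\eta]$.*

*(a) If $\alpha$ is a fraction with denominator at most $d^{cd}$, then $\alpha\in\mathcal V_d$ and $\mathcal R_{\rm plain}=\Theta(C+\sqrt{dKT})$. If $\alpha$ is irrational, or its reduced denominator exceeds $(d+1)^{(d+1)/2}$, then $\alpha\notin\mathcal V_d$.*

*(b) In all cases, $\mathcal R_{\rm plain}=\Omega(C+\min\{\sqrt{dKT},\,Kd^{cd}\})$.*

*(c) For $\alpha=1-1/e$ and $C=0$, we have $\sup_T\mathcal R_{\rm plain}=Kd^{\Theta(d)}$.*

Thus, with plain queries, the rate $\sqrt{dKT}$ is optimal for every fixed $\alpha$ up to horizons that are superexponential in $d$. Part (c) shows that the term $d^{cd}$ in (b) cannot in general be improved, except for the constant $c$.

### 1.2 Related Work

Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) reduce online linear optimization to approximation oracles. Their $\alpha$-regret bounds are of order $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback. We borrow their strategy of either dominating a target point by a mixture of oracle answers or separating it from the benchmark. This strategy is related to the metarounding of Carr and Vempala (2002). Corrupted semi-bandits with exact optimization are treated by Zimmert et al. (2019), Xu and Li (2021), and Hu and Chen (2025).

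It is well known that regret against $1-\epsilon$ times an attainable benchmark can be independent of $T$ (Auer et al., 2002; Foster et al., 2016). Our question is how much slack of this kind an $\alpha$-approximation oracle must leave.

Several of our tools are standard:

- Guessing the heaviest element of an optimal solution is the partial enumeration of Sahni (1975).
- Our learner uses a weighted form of the Tsallis potential (see Audibert et al., 2014).
- Our covering routine follows Garg and Könemann (2007) and Young (2001).
- The averaging step in our lower bound follows Auer et al. (2002) and Audibert et al. (2014).

Håstad (1994) and Alon and Vũ (1997) used Hadamard-type structure to generate numbers of size $d^{\Theta(d)}$ from linear systems with small coefficients. That idea inspired our construction for Theorem 1.4. Our task differs in that every prescribed fraction must be realized as the value of a game.

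## 2 Preliminary

The family $\mathcal M\subseteq2^{[K]}$ consists of sets of size at most $d$, and every arm belongs to one of them. For a vector $w$, write $w(Z)=\sum_{i\in Z}w_i$. The reward vectors $R_t\in[0,1]^K$ are i.i.d. with mean $\mu$. Our upper bounds allow dependence between arms. Let $Z^*$ maximize $\mu(Z)$ over $\mathcal M$, and let $\mathrm{OPT}=\mu(Z^*)$. If the player chooses $Z_1,\dots,Z_T$, its $\alpha$-regret is

$$
Reg^\alpha=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-\mu(Z_t)\big).
$$

**Adversarial Corruptions.** In round $t$, an adversary sees the past and $R_t$, but not $Z_t$, and replaces $R_t$ by $\tilde R_t$. The player observes $\tilde R_{t,i}$ for $i\in Z_t$. Let $C_t$ be the sum of the $d$ largest values of $|\tilde R_{t,i}-R_{t,i}|$. We require $\sum_t C_t\le C$. Clipping to $[0,1]$ cannot increase $C_t$, so we assume $\tilde R_t\in[0,1]^K$.

**Approximation Oracle.** Queries have nonnegative weights.

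- A plain query $A(w)$ returns $Z\in\mathcal M$ with $w(Z)\ge\alpha\max_{Y\in\mathcal M}w(Y)$.
- A forced query $A_i(w)$ returns $Z\in\mathcal M$ with $i\in Z$ and $w(Z)\ge\alpha\max_{Y\in\mathcal M:\,i\in Y}w(Y)$.

CBAR-APX uses forced queries to obtain a super-arm through which arm $i$ can be sampled.

**Minimax Regret.** An algorithm knows $K,d,\alpha,T$. It receives only oracle answers and observed rewards, and on every instance it must play members of $\mathcal M$ with probability one. CBAR-APX is an algorithm of this kind. The minimax regret is the infimum over such algorithms of the supremum of $\mathbb E[Reg^\alpha]$ over families, valid oracles, reward distributions and adversaries.

Some restriction on access to $\mathcal M$ is needed for the oracle to matter. A player who knows $\mathcal M$ and has unlimited computation can simply optimize exactly.

## 3 Algorithms

### 3.1 Improving the Oracle

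Call a procedure $B$ a *$\beta$-solver* if, for every $w\ge0$, it returns $B(w)\in\mathcal M$ with $w(B(w))\ge\beta\max_{Y\in\mathcal M}w(Y)$. We first try to build a solver with $\beta>\alpha$.

**With forced queries.** Let $w^{-i}$ be $w$ with coordinate $i$ set to zero. The solver queries $A_i(w^{-i})$ for every $i$, and returns the answer of largest $w$-weight. The oracle must include arm $i$ but gets no credit for it, so the weight of that arm escapes the factor $\alpha$.

**With plain queries.** We build a list of super-arms once. For each nonempty $Y\subseteq[K]$ with $|Y|\le d$, start with the system $\mathcal H_Y=\{\emptyset\}$ on the ground set $Y$. While $\mathrm{val}(\mathcal H_Y)<\alpha$, do the following.

1. Take a minimizer $u$ in the definition of $\mathrm{val}(\mathcal H_Y)$, extend it by zeros, and query $Z=A(u)$.
2. If $u(Z)<\alpha$, abandon $Y$. Otherwise, store $Z$ and add $Z\cap Y$ to $\mathcal H_Y$.

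On input $w$, the solver returns the stored super-arm of largest weight.

### 3.2 Algorithm for Learning with a Solver

Algorithm 1 converts a $\beta$-solver into a learner that competes with $(1-10\epsilon)\beta\,\mathrm{OPT}$ at a total cost of $O(C+K/\epsilon)$. It first computes an exploration distribution $\nu$, whose marginals are $b_i=\Pr_{Z\sim\nu}[i\in Z]$. It then maintains a target marginal $x_i$ for each arm. A target rises when its arm pays a reward. Targets fall when the solver shows that they are too high.

**Algorithm 1** (input: a solver $B$ and $0<\epsilon\le1/10$)

1. Let $\nu$ be the law of $B(\mathbf 1_{\{i\}})$ for uniform $i\in[K]$.
2. While $Z=B\big((1/b_i)_{i}\big)$ satisfies $\sum_{i\in Z}1/b_i>4K$, multiply $\nu$ by $1-\frac1{2K}$, add mass $\frac1{2K}$ to $Z$, and update $b$.
3. Set $z_i=1$ for all $i$.
4. For $t=1,\dots,T$:
   - (a) Set $x_i=b_i/z_i^2$ and $I=\{i:x_i\ge\epsilon b_i\}$. Run COVER$(x,I)$.
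   - (b) If it returns a vector $w$, set $z_i\leftarrow z_i+\frac12\epsilon^{3/2}b_iw_i$ for all $i$, and go back to (a).
   - (c) Otherwise it returns a distribution $\pi$. Draw $Z_t$ from $(1-2\epsilon)\pi+2\epsilon\nu$, and let $p_i$ be the marginals of this mixture.
   - (d) For $i\in Z_t$, set $z_i\leftarrow z_i-\epsilon b_i\tilde R_{t,i}/p_i$.

**Algorithm 2:** COVER$(x,I)$

1. If $I=\emptyset$, return $\nu$. Otherwise set $L=\lceil\epsilon^{-2}\ln(3K)\rceil$ and $n_i=0$ for $i\in I$.
2. While $J=\{i\in I:n_i<L\}$ is nonempty:
   - (a) Let $\Psi=\sum_{i\in J}e^{-\epsilon n_i}$. Set $w_i=e^{-\epsilon n_i}/(x_i\Psi)$ on $J$, and $w_i=0$ elsewhere.
   - (b) Let $Z=B(w)$. If $w(Z)<1$, return $w$.
   - (c) Give $Z$ additional mass $\lambda=\min_{i\in Z\cap J}x_i$. Increase $n_i$ by $\lambda/x_i$ for each $i\in Z\cap J$.
3. Normalize the masses and return the resulting distribution.

### 3.3 Algorithm with $2K$ Oracle Calls

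For Proposition 1.2, set $\epsilon=(1-\alpha)/(5d)$ and $\ell=\epsilon^{-1}\ln(2K/\epsilon)$. Use $K$ queries to obtain a super-arm $Y_i\ni i$ for each $i$. Play $Y_1,\dots,Y_K$ in repeated sweeps, and let $S_i$ be the total reward of arm $i$ over its own turns. After the first sweep at which $\max_iS_i\ge3d\ell/\epsilon$, apply the forced-query solver to $S$ and play its answer from then on.

## 4 Analysis

Proofs omitted from this section appear in the Supplementary Materials.

### 4.1 Proof of Theorem 1.1

The upper bound follows from two lemmas.

**Lemma 4.1** (forcing improves the ratio). *The forced-query procedure is a $\beta$-solver for $\beta=\alpha+(1-\alpha)/d$.*

**Lemma 4.2** (regret with a solver). *Let $B$ be a $\beta$-solver with $\alpha\le\beta\le1$, and set $\epsilon=\frac1{10}\max\{\beta-\alpha,\sqrt{K/(dT)}\}$. Then Algorithm 1 satisfies*

$$
\mathbb E[Reg^\alpha]\le 2C+51\min\left\{\sqrt{dKT},\ \frac K{\beta-\alpha}\right\}.
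$$

*Its expected number of calls to $B$ is at most $T\cdot\mathrm{poly}(K,1/\epsilon)$.*

All our lower bounds without corruption use the next lemma. It hides an optimal super-arm behind an oracle that reveals only certain subsets of it.

**Lemma 4.3** (lower bound from a set system). *Let $k\le d$, and let $\mathcal H\subseteq2^{[k]}$ have $\mathrm{val}(\mathcal H)\ge\alpha$. Suppose that $w\in[0,1]^k$ has total weight $W$, that $0\le\gamma\le\alpha/4$, and that $w(S)\le(\alpha+\gamma)W$ for all $S\in\mathcal H$. Then, even with $C=0$,*

$$
\mathcal R_{\rm plain}\ge\frac{\alpha^4}{512}\cdot\frac Wd\cdot\min\left\{\sqrt{dKT},\ \frac K\gamma\right\}.
$$

*The same bound holds for $\mathcal R_{\rm forced}$ if*

$$
\max_{S\in\mathcal H:\ i\in S}u(S)\ge\alpha\,u([k])\qquad\text{for all }i\in[k]\text{ and }u\ge0. \tag{2}
$$

*Proof.* Let $N=\lfloor K/d\rfloor$. By (1), $N\ge K/(2d)\ge4/\alpha$ and $N\le T$.

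**The families.** Arrange $kN$ of the arms as a grid $[k]\times[N]$. Let $\mathcal M_0$ contain every set obtained by choosing $S\in\mathcal H$ and then one arm from each row in $S$. Each arm outside the grid is a singleton of $\mathcal M_0$ and always pays zero. Since $\mathrm{val}(\mathcal H)>0$, the family $\mathcal M_0$ covers all arms. For $\sigma\in[N]^k$, put

$$
Z_\sigma=\{(i,\sigma_i):i\in[k]\},\qquad \mathcal M_\sigma=\mathcal M_0\cup\{Z_\sigma\}.
$$

**The oracle.** The oracle optimizes exactly over $\mathcal M_0$, with fixed tie-breaking. The members of $\mathcal M_0$ contained in $Z_\sigma$ form a copy of $\mathcal H$. Hence, for any nonnegative weights, one of them carries at least an $\alpha$ fraction of the weight of $Z_\sigma$. The plain answers are therefore valid for every $\mathcal M_\sigma$. Under (2), so are the forced answers.

Under any given reward distribution, the algorithm behaves identically on $\mathcal M_\sigma$ and $\mathcal M_0$. It must be feasible on $\mathcal M_0$, so it plays only members of $\mathcal M_0$.

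**The rewards.** Set

$$
\delta=\max\{4\gamma/\alpha,\ \sqrt{N/T}\}\le1,\qquad \rho=\frac{\alpha^2N}{16\delta^2T}\le\frac1{16}.
$$

Arm $(i,j)$ pays $w_i$ times an independent Bernoulli variable. The Bernoulli mean is $\rho(1+\delta)$ if $j=\sigma_i$, and $\rho$ otherwise. Let $n_{ij}$ be the number of rounds in which $(i,j)$ is played. Note that $\sum_jn_{ij}\le T$.

Fix a row $i$ and the coordinates of $\sigma$ in the other rows. Let $P_j$ be the law of the interaction when $\sigma_i=j$. Let $P_0$ be its law when all Bernoulli means in row $i$ equal $\rho$. The chain rule for KL divergence and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$
\mathrm{KL}(P_0\|P_j)\le2\rho\delta^2\,\mathbb E_0[n_{ij}].
$$

By Pinsker's inequality, $\mathbb E_j[n_{ij}]\le\mathbb E_0[n_{ij}]+T\sqrt{\rho\delta^2\mathbb E_0[n_{ij}]}$. Averaging over $j$ and using concavity,

$$
\frac1N\sum_j\mathbb E_j[n_{ij}]\le\frac TN+T\sqrt{\frac{\rho\delta^2T}N}\le\frac{\alpha T}2.
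$$

Now draw $\sigma$ uniformly. The player's expected total reward is at most

$$
\rho(\alpha+\gamma)WT+\rho\delta\sum_iw_i\,\mathbb E[n_{i\sigma_i}]\le\rho WT\left(\alpha+\gamma+\frac{\alpha\delta}2\right).
$$

Since $\mathrm{OPT}=\rho(1+\delta)W$, the average regret is at least

$$
\rho WT\left(\frac{\alpha\delta}2-\gamma\right)\ge\frac{\alpha\delta\rho WT}4=\frac{\alpha^3WN}{64\delta}\ge\frac{\alpha^4W}{256}\min\left\{\sqrt{NT},\frac N\gamma\right\}.
$$

Substituting $N\ge K/(2d)$ completes the proof. ∎

**Lemma 4.4** (lower bound from corruption). *Both minimax regrets are at least $3\alpha C/4$.*

*Proof of Theorem 1.1.* Lemmas 4.1 and 4.2 give the upper bound. They also give the oracle complexity, because $\epsilon\ge(1-\alpha)/(10d)$ and each call to $B$ makes $K$ queries.

For the lower bound, put

$$
r=\lfloor(1-\alpha)(d-1)\rfloor,\qquad k=1+\lceil r/(1-\alpha)\rceil .
$$

By (1), $(1-\alpha)(d-1)\ge1$, so $r\ge(1-\alpha)(d-1)/2$. It follows that

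$$
d/2\le k\le d,\qquad(1-\alpha)(k-2)<r\le(1-\alpha)(k-1).
$$

Let $\mathcal H$ consist of all subsets of $[k]$ of size $k-r$. Given $i$ and $u$, take $i$ together with the $k-1-r$ heaviest other elements. Since $k-1-r\ge\alpha(k-1)$, this set witnesses (2). In particular, $\mathrm{val}(\mathcal H)\ge\alpha$.

Take $w=(1,\dots,1)$ and $\gamma=4(1-\alpha)/d\le\alpha/4$. Every $S\in\mathcal H$ has

$$
w(S)=k-r<\alpha k+2(1-\alpha)\le(\alpha+\gamma)k.
$$

Lemma 4.3 gives $\mathcal R_{\rm forced}\ge2^{-12}\alpha^4\min\{\sqrt{dKT},dK/(1-\alpha)\}$. Averaging this bound with that of Lemma 4.4 proves the theorem. ∎

With an exact solver, Lemma 4.2 gives $\alpha$-regret $O(C+K/(1-\alpha))$. The extra factor $d$ in Theorem 1.1 is therefore a cost of the oracle being approximate.

### 4.2 Proof of Theorem 1.3

**Lemma 4.5** (rounding the ratio up). *The plain-query procedure makes at most $(2K)^d$ queries in total and is an $\alpha_d$-solver.*

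*Proof of Theorem 1.3.* The upper bound follows from Lemmas 4.5 and 4.2.

For the lower bound, note that the system of all $s$-subsets of $[d]$ has value $s/d$. Hence $\gamma=\alpha_d-\alpha$ is at most $1/d\le\alpha/4$. Choose a system $\mathcal H$ on at most $d$ elements with value $\alpha_d$. Let $w$ be a minimizer in the definition of its value, rescaled so that its largest coordinate is one. Then $W\ge1$, and $w(S)\le\alpha_dW$ for all $S\in\mathcal H$. Lemmas 4.3 and 4.4 give the claim. ∎

### 4.3 Proof of Theorem 1.4

We begin with a restriction on the possible game values.

**Lemma 4.6** (upper bound on denominators). *Every element of $\mathcal V_d$ is rational, with denominator at most $(d+1)^{(d+1)/2}$.*

To realize a given fraction $v$, we seek weights and a random set with two properties. The set should contain each element with probability $v$, and its total weight should be constant. The main difficulty is to satisfy a congruence modulo the denominator of $v$ using few elements. The next lemma solves this problem.

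**Lemma 4.7** (a centered vector with a fixed residue). *Let $n\ge4$ be a power of two, and let $q$ be an integer with $1\le q\le n^n$. There exist $\xi\in\mathbb Z^{3n-1}$ and a random vector $V\in\{-3,\dots,3\}^{3n-1}$ such that $\mathbb E[V]=0$ and, in every outcome, $\xi\cdot V\equiv1\pmod q$.*

*Proof.* Choose a multiple of $q$ in $[n^n,2n^n)$, and write it as

$$
n^n+\sum_{j=1}^na_jn^{n-j},\qquad a_j\in\{0,\dots,n-1\}.
$$

Define $h_1=1$ and $h_{j+1}=nh_j+a_j$. Then $h_{n+1}$ is the chosen multiple of $q$.

Let $H\in\{\pm1\}^{n\times n}$ be a Sylvester–Hadamard matrix, so that $H^\top H=nI$. Name the standard basis vectors

$$
\mathbf e_1,\dots,\mathbf e_n,\quad\mathbf f_1,\dots,\mathbf f_n,\quad\mathbf g_1,\dots,\mathbf g_{n-1},
$$

and put $\mathbf e_{n+1}=0$. Define $\xi$ by

$$
\xi\cdot\mathbf e_j=h_j\ \ (j\le n),\qquad\xi\cdot\mathbf f_i=\sum_{j=1}^nH_{ij}h_j,\qquad\xi\cdot\mathbf g_l=1 .
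$$

For $i,j\in[n]$, consider the vectors

$$
Q_i=\sum_{l=1}^nH_{il}\mathbf e_l-\mathbf f_i,\qquad P_j=\sum_{i=1}^nH_{ij}\mathbf f_i-\mathbf e_{j+1}+\sum_{l=1}^{a_j}\mathbf g_l .
$$

Their entries lie in $\{0,\pm1\}$. We have $\xi\cdot Q_i=0$. We also have $\xi\cdot P_j=nh_j+a_j-\xi\cdot\mathbf e_{j+1}$, which is zero for $j<n$ and equals $h_{n+1}$ for $j=n$. Thus all these inner products are divisible by $q$.

The identity $H^\top H=nI$ gives

$$
P_j+\sum_iH_{ij}Q_i=n\mathbf e_j-\mathbf e_{j+1}+\sum_{l=1}^{a_j}\mathbf g_l .
$$

Multiply by $n^{-j}$ and sum over $j$. The $\mathbf e$-terms telescope, leaving

$$
\sum_{j=1}^nn^{-j}\Big(P_j+\sum_iH_{ij}Q_i\Big)=\mathbf e_1+\sum_{j=1}^nn^{-j}\sum_{l=1}^{a_j}\mathbf g_l=:\mathbf s. \tag{3}
$$

The vector $\mathbf s$ is nonnegative and $\|\mathbf s\|_1\ge1$. Let $E$ be a random basis vector with mean $\mathbf s/\|\mathbf s\|_1$. It always equals $\mathbf e_1$ or some $\mathbf g_l$, so $\xi\cdot E=1$.

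The left side of (3) is a nonnegative combination of the vectors $P_j$ and $\pm Q_i$. Its coefficients sum to

$$
(n+1)\sum_{j=1}^nn^{-j}<\frac{n+1}{n-1}<2.
$$

Hence there is a random vector $U$, taking values among $P_j$, $\pm Q_i$ and $0$, with mean $\mathbf s/(2\|\mathbf s\|_1)$. The vector $V=E-2U$ has all the required properties. ∎

**Lemma 4.8** (realizing a fraction). *Let $n\ge4$ be a power of two, and let $m\ge8$ be an integer. Let $v\in[4/m,1-4/m]$ be a fraction with denominator $q\le n^n$. Then there exist $k\le9mn$, a system $\mathcal H\subseteq2^{[k]}$, and $w\in[0,1]^k$ of total weight $W=6mn$, such that $\mathrm{val}(\mathcal H)=v$ and $w(S)=vW$ for every $S\in\mathcal H$.*

*Proof.* Take $\xi$ and $V$ from Lemma 4.7. For $j<3n$, let $\theta_j$ be the fractional part of $vW\xi_j$. Choose $\theta_{3n}\in[0,1)$ so that $G=\sum_{j=1}^{3n}\theta_j$ is an integer, and put $V_{3n}=0$.

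The ground set has $3n$ groups of $m$ elements, where each element of group $j$ has weight $\theta_j$. It also has $D=W-mG$ further elements of weight one. The total weight is $W$. Since $0\le G\le3n$, we have $3mn\le D\le6mn$ and $k=3mn+D\le9mn$.

Let $X\in\{\lfloor vm\rfloor,\lceil vm\rceil\}$ be random with mean $vm$, and define

$$
X_j=X+V_j,\qquad Y=vW-\sum_{j=1}^{3n}\theta_jX_j .
$$

We will select $X_j$ elements from group $j$, and $Y$ of the further elements. We check that these are valid counts.

- Each $X_j$ is an integer with mean $vm$, and $|X_j-vm|\le4$. Hence $0\le X_j\le m$.
- The number $Y$ is an integer. Indeed, $GX$ and $vWq$ are integers, so
$$
\sum_j\theta_jX_j=GX+\sum_j\theta_jV_j\equiv vW(\xi\cdot V)\equiv vW\pmod1 .
$$
- We have $Y-vD=-\sum_j\theta_j(X_j-vm)$. Thus $\mathbb E[Y]=vD$ and $|Y-vD|\le12n\le4D/m$. Hence $0\le Y\le D$.

Given these counts, select the elements uniformly within each part, and call the resulting set $S$. Every element belongs to $S$ with probability $v$, and $w(S)=vW$ in every outcome.

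Let $\mathcal H$ be the support of $S$. For each probability vector $u$, we have $\max_{S\in\mathcal H}u(S)\ge\mathbb E[u(S)]=v$. Equality holds at $u=w/W$, so $\mathrm{val}(\mathcal H)=v$. ∎

*Proof of Theorem 1.4.* Let $m=\lceil8/\eta\rceil$ and $c=1/(36m)$. Let $n$ be the largest power of two with $9mn\le d$. Then $n>d/(18m)$, so $W=6mn>d/3$. For sufficiently large $d_0$ and all $d\ge d_0$,

$$
n\ge\sqrt d\ge4,\qquad n^n\ge d^{cd}\ge m .
$$

(a) If the denominator of $\alpha$ is at most $d^{cd}$, apply Lemma 4.8 with $v=\alpha$. This shows that $\alpha\in\mathcal V_d$. Lemma 4.3 with $\gamma=0$ and Lemma 4.4 give the lower bound, and Theorem 1.3 gives the upper bound. The second assertion is Lemma 4.6.

(b) Put $v=\lceil\alpha n^n\rceil/n^n$ and $\gamma=v-\alpha$. Then

$$
0\le\gamma\le d^{-cd}\le1/m\le\alpha/4,
$$

and $v\in[4/m,1-4/m]$. Apply Lemmas 4.8, 4.3 and 4.4.

(c) The lower bound follows from (b). For the upper bound, we use the following classical fact (see Davis, 1978, for a sharper form): there is $c_0>0$ such that $|e-a/b|\ge c_0b^{-3}$ for all integers $a$ and $b\ge1$.

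Since $0<\alpha_d\le\alpha+1/d<1$, Lemma 4.6 lets us write $\alpha_d=1-b/q$ with $1\le b<q\le(d+1)^{(d+1)/2}$. Therefore

$$
\alpha_d-\alpha=\frac b{eq}\left|e-\frac qb\right|\ge\frac{c_0}{eq^3}\ge d^{-O(d)}.
$$

Theorem 1.3 now gives $\mathcal R_{\rm plain}\le Kd^{O(d)}$ for every $T$. ∎

## 5 Conclusion

For the oracle of Xu and Li and fixed $\alpha$, we determined the optimal $\alpha$-regret up to constant factors. It is additive in the corruption and bounded in the horizon. Without forced queries, growth of order $\sqrt T$ persists for a superexponentially long time, and it persists forever exactly when $\alpha\in\mathcal V_d$.

Two questions remain. We do not know whether regret $O(dK)$ can be reached with only $O(K)$ forced queries. Also, our upper bound for plain queries uses exponentially many calls, and we have not determined the best horizon-independent regret achievable with polynomially many.

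# Supplementary Materials

## A Missing Proofs for Section 4

### A.1 Proof of Lemma 4.1

We may assume $w\ne0$. Let $Y$ maximize $w$ over $\mathcal M$, and let $i$ be its heaviest arm, so that $w_i\ge w(Y)/d$. The answer $Z=A_i(w^{-i})$ contains $i$. Hence

$$
w(Z)=w_i+w^{-i}(Z)\ge w_i+\alpha\big(w(Y)-w_i\big)\ge\left(\alpha+\frac{1-\alpha}d\right)w(Y).\qquad∎
$$

### A.2 Proof of Lemma 4.2

**Exploration distribution.** The set $B(\mathbf 1_{\{i\}})$ contains $i$, so initially $b_i\ge1/K$. Each iteration of step 2 multiplies $\prod_ib_i$ by at least

$$
\left(1-\frac1{2K}\right)^K\prod_{i\in Z}\left(1+\frac1{2Kb_i}\right)\ge\frac12\left(1+\frac1{2K}\sum_{i\in Z}\frac1{b_i}\right)>\frac32 .
$$

The product never exceeds one, so there are $O(K\log K)$ iterations. On exit, the guarantee of the solver gives

$$
\beta\sum_{i\in Z^*}1/b_i\le4K. \tag{4}
$$

**The routine COVER.** Each completed iteration increases some counter in $J$ by exactly one. Thus COVER makes at most $KL+1$ calls to $B$. If it returns a vector $w$, then $w\ge0$ is supported on $I$, and

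$$
w\cdot x=1,\qquad\beta\,w(Z^*)\le w(B(w))<1. \tag{5}
$$

Suppose instead that it returns a distribution $\pi$ and that $I\neq\emptyset$. For $a\in[0,1]$, we have $e^{-\epsilon a}\le1-\epsilon(1-\epsilon)a$. Updating the counters therefore multiplies the sum over the current set $J$ by at most

$$
1-\epsilon(1-\epsilon)\lambda\,w(Z)\le e^{-\epsilon(1-\epsilon)\lambda}.
$$

Removing indices from $J$ only lowers the sum. The sum starts at most $K$. After the last update, and before the last removal, it is at least $e^{-\epsilon(L+1)}$. Hence the total mass $\Lambda$ satisfies

$$
\epsilon(1-\epsilon)\Lambda\le\ln K+\epsilon(L+1)\le\epsilon(1+2\epsilon)L .
$$

For $i\in I$, the sets containing $i$ have mass at least $Lx_i$. Thus $\Pr_{Z\sim\pi}[i\in Z]\ge(1-3\epsilon)x_i$. For $i\notin I$, we have $x_i<\epsilon b_i$. In both cases, the marginals in step 4(c) satisfy

$$
p_i\ge(1-5\epsilon)x_i+\epsilon b_i. \tag{6}
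$$

**The potential.** Let $y=(1-\epsilon)\beta\mathbf 1_{Z^*}$, and define

$$
\Phi(z)=\sum_i\left(\frac{y_iz_i}{b_i}+\frac1{z_i}\right).
$$

By (4), $\Phi\le5K$ initially. We show below that $z$ stays positive, so $\Phi$ stays positive too.

**Step 4(b).** Put $s=\epsilon^{3/2}/2$. For $z>0$ and $h\ge0$, we have $1/(z+h)\le1/z-h/z^2+h^2/z^3$. On the support of $w$, we have $z_i\le\epsilon^{-1/2}$. By (5), the change in $\Phi$ is therefore at most

$$
s\,y\cdot w-s\,x\cdot w+s^2\sum_i(x_iw_i)^2z_i\le-s\epsilon+s^2\epsilon^{-1/2}=-\frac{\epsilon^{5/2}}4 .
$$

In particular, this step is repeated only finitely often in each round.

**Step 4(d).** Condition on everything that precedes the draw of $Z_t$, including $g=\tilde R_t$. With probability $p_i$, the coordinate $z_i$ is multiplied by $1-a_i$, where

$$
a_i=\epsilon g_i\sqrt{b_ix_i}/p_i .
$$

By (6), $p_i\ge x_i/2+\epsilon b_i\ge\sqrt{2\epsilon b_ix_i}$. Thus $0\le a_i\le1/2$, and $z_i$ stays positive. Also,

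$$
2x_ia_i\le4\epsilon\sqrt{b_ix_i}\le4\epsilon x_i+\epsilon b_i .
$$

Write $\kappa=(1-5\epsilon)/(1+4\epsilon)$. The expected increase of $1/z_i$ is

$$
\frac{p_ia_i}{z_i(1-a_i)}\le\epsilon g_ix_i(1+2a_i)\le\epsilon g_i\big((1+4\epsilon)x_i+\epsilon b_i\big)\le\frac{\epsilon g_ip_i}\kappa .
$$

The linear part of $\Phi$ decreases by $\epsilon\,y\cdot g$ in expectation.

**Summing over rounds.** Let $M$ be the total number of updates in step 4(b). The final potential is positive, so

$$
\frac{\epsilon^{5/2}}4\mathbb E[M]+\epsilon(1-\epsilon)\beta\,\mathbb E\sum_t\tilde R_t(Z^*)\le5K+\frac\epsilon\kappa\,\mathbb E\sum_t\tilde R_t(Z_t). \tag{7}
$$

The right side is at most $5K+3\epsilon dT$. COVER is run $T+M$ times, which proves the bound on the number of calls.

Since $\kappa\le1$ and $\kappa(1-\epsilon)\ge1-10\epsilon$, inequality (7) also gives

$$
\mathbb E\sum_t\tilde R_t(Z_t)\ge(1-10\epsilon)\beta\,\mathbb E\sum_t\tilde R_t(Z^*)-\frac{5K}\epsilon .
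$$

Every super-arm satisfies $|\tilde R_t(Z)-R_t(Z)|\le C_t$, and $R_t$ is independent of $Z_t$. Consequently,

$$
\mathbb E[Reg^\alpha]\le(\alpha-\beta+10\epsilon)\,T\cdot\mathrm{OPT}+\frac{5K}\epsilon+2C .
$$

By the choice of $\epsilon$, the middle term equals $50\min\{\sqrt{dKT},K/(\beta-\alpha)\}$. If $10\epsilon=\beta-\alpha$, the first term is zero. Otherwise it is at most $10\epsilon dT=\sqrt{dKT}$, which in that case equals the minimum. ∎

### A.3 Proof of Lemma 4.4

Let $\mathcal M$ consist of $N=\lfloor K/d\rfloor$ disjoint blocks of $d$ arms, together with singletons for the remaining arms. Use an exact oracle. When all observations are zero, some block is played at most $T/N$ times in expectation.

Give each arm of that block the deterministic reward $C/(dT)$, and give all other arms reward zero. The adversary erases every reward, at total cost $C$. The expected regret is then at least $(\alpha-1/N)C\ge3\alpha C/4$. ∎

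### A.4 Proof of Lemma 4.5

Each set added to $\mathcal H_Y$ is new, because its $u$-weight is at least $\alpha$ and all previous members have smaller $u$-weight. Thus each $Y$ uses at most $2^d$ queries. There are at most $K^d$ choices of $Y$.

A nonempty $Y\in\mathcal M$ is never abandoned, since $u(Y)=1$. Its loop therefore ends with $\mathrm{val}(\mathcal H_Y)\ge\alpha$. This value belongs to $\mathcal V_d$, so it is at least $\alpha_d$. Hence, for every $w\ge0$, some stored $Z$ satisfies $w(Z)\ge w(Z\cap Y)\ge\alpha_d\,w(Y)$. ∎

### A.5 Proof of Lemma 4.6

The value of $\mathcal H\subseteq2^{[k]}$ is the minimum of $v$ subject to $u\ge0$, $\sum_iu_i=1$, and $u(S)\le v$ for all $S\in\mathcal H$. This polyhedron contains no line, so the minimum is attained at a vertex.

The vertex solves a nonsingular system of $k+1$ equations with coefficients in $\{0,\pm1\}$ and an integer right side. By Cramer's rule and Hadamard's inequality, $v$ has denominator at most $(k+1)^{(k+1)/2}$. ∎

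## B Proof of Proposition 1.2

The algorithm of Section 3.3 makes at most $2K$ queries. Assume $\mathrm{OPT}>0$, since otherwise the regret is zero. For the analysis, run the algorithm on an infinite reward sequence. Let $S_i(n)$ be the total for arm $i$ after $n$ sweeps, let $\tau$ be the stopping sweep, and let $\hat Z$ be the final answer.

Write $\mu_{\max}=\max_i\mu_i$, so that $\mu_{\max}\le\mathrm{OPT}\le d\mu_{\max}$. No total exceeds $3d\ell/\epsilon+1$ up to sweep $\tau$. Wald's identity therefore gives

$$
\mu_{\max}\,\mathbb E[\tau]\le3d\ell/\epsilon+1 .
$$

For $X\in[0,1]$, we have $\mathbb E[e^{\pm\epsilon X}]\le\exp\big((\pm\epsilon+\epsilon^2)\mathbb E[X]\big)$. Hence the processes

$$
\exp\big(\pm\epsilon(S_i(n)-n\mu_i)-\epsilon^2n\mu_i\big)
$$

are supermartingales. By Ville's inequality and a union bound, with probability at least $1-\epsilon$,

$$
|S_i(n)-n\mu_i|\le\epsilon n\mu_i+\ell\qquad\text{for all }i\text{ and }n .
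$$

On this event, the stopping rule implies $3d\ell/\epsilon\le2\tau\mu_{\max}+\ell$, and hence $d\ell\le\epsilon\tau\,\mathrm{OPT}$. At sweep $\tau$, every super-arm therefore satisfies $|S(Z)-\tau\mu(Z)|\le2\epsilon\tau\,\mathrm{OPT}$. By Lemma 4.1, the solver has ratio $\alpha+5\epsilon$, so $\mu(\hat Z)\ge(\alpha+\epsilon)\mathrm{OPT}$ on this event. It follows that

$$
\mathbb E[\mu(\hat Z)]\ge(1-\epsilon)(\alpha+\epsilon)\mathrm{OPT}\ge\alpha\,\mathrm{OPT}.
$$

Finally, whether or not exploration ends before round $T$,

$$
\sum_{t\le T}\mu(Z_t)\ge(T-K\tau)\mu(\hat Z)\ge T\mu(\hat Z)-K\tau\,\mathrm{OPT}.
$$

Taking expectations gives

$$
\mathbb E[Reg^\alpha]\le Kd\left(\frac{3d\ell}\epsilon+1\right)=O\left(\frac{d^4K}{(1-\alpha)^2}\log\frac{dK}{1-\alpha}\right).\qquad∎
$$
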